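# RARE-PG: A Rarely Redeployed Policy Gradient Method and the Deployment Complexity of Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient methods are usually compared by the number of trajectories they consume. Often the scarcer resource is the number of *deployments*, that is, of rounds in which a new sampling policy is released. For smooth policies, existing analyses reach an $\epsilon$-stationary solution in $\mathcal O(\epsilon^{-2})$ deployments. We show that, with polynomially many trajectories, the minimax number is $\tilde\Theta(\Delta G\sqrt H/\epsilon)$, where $\Delta$ is the initial suboptimality, $G$ bounds the score and $H$ is the horizon. Our method, RARE-PG, attains this number with $\mathcal O(\epsilon^{-3})$ trajectories and no assumption on importance weights. Conversely, every algorithm that uses $N$ trajectories needs $\Omega(\Delta G\sqrt H/(\epsilon\log N))$ deployments, even if it knows the dynamics and may deploy arbitrary policies. For long horizons and large enough budgets, we match the factor $1/\log N$ as well. We also determine the deployment complexity of gradient dominated problems up to logarithmic factors.

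## 1 Introduction

A policy gradient method alternates between collecting trajectories and changing the policy. Trajectories from a fixed policy can be collected in parallel. Releasing a new policy may instead require a safety review, an update of a fleet of devices, or the synchronization of many samplers. This has motivated the study of deployment-efficient reinforcement learning (RL) (Matsushima et al., 2021). In tabular and linear Markov decision processes (MDPs), the number of deployments needed is essentially the horizon (Huang et al., 2022; Zhang et al., 2022; Qiao & Wang, 2023).

Much less is known in the usual setting of policy gradient theory, where the MDP is arbitrary and only the policy is assumed smooth. Variance reduction has lowered the number of trajectories to $\mathcal O(\epsilon^{-3})$, but these methods sample afresh after each of their $\epsilon^{-2}$ or more updates. Practical methods such as TRPO and PPO (Schulman et al., 2015; 2017) instead optimize an importance-weighted objective between deployments. To the best of our knowledge, it was open how many deployments this can save, and whether the number must grow polynomially in $1/\epsilon$ at all.

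In this work we answer both questions. One deployment suffices to follow the gradient flow over a distance of order $1/(G\sqrt H)$. In the worst case, no algorithm makes more than a logarithmic factor more progress.

**Main contributions.**

- We propose RARE-PG, which finds an $\epsilon$-stationary policy with $\lceil 2\Delta G\sqrt H/\epsilon\rceil$ deployments and $\mathcal O(\epsilon^{-3})$ trajectories on average.
- We prove that all algorithms with $N$ trajectories need $\Omega(\Delta G\sqrt H/(\epsilon\log N))$ deployments. The parameters are unconstrained, and two actions suffice once $H\gtrsim\log N$.
- We show that the logarithm in this bound is attainable, using a sampling policy that reinforces its own actions within each episode.
- For objectives that are gradient dominated with constant $\lambda$, we show that $\tilde\Theta(\lambda G\sqrt H)$ deployments are necessary and sufficient to find a near-optimal policy.

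## 2 Problem Setting

**Markov Decision Process.** We consider episodic MDPs with horizon $H$ and arbitrary state and action spaces. A trajectory $\tau$ records the states $s_h$, the actions $a_h$ and the possibly random rewards for $h=0,\dots,H-1$. Its return $Y(\tau)$, discounted or not, lies in $[-R,R]$.

**Policy Gradient.** The learner knows a family of policies with positive densities $\pi_\theta(a|s)$, $\theta\in\mathbb R^d$. It maximizes $V(\theta)=\mathbb E_\theta[Y]$ over a closed convex set $\Theta$, the main case being $\Theta=\mathbb R^d$. It starts from $\theta_0\in\Theta$ with $V^*-V(\theta_0)\le\Delta$, where $V^*=\sup_\Theta V$.

Trajectories may be drawn from a *behavior policy* $\mu$, whose action density $\mu_h$ can depend on the past of the current episode. For positive $\mu_h$, define
$$S_\theta=\sum_h\nabla\log\pi_\theta(a_h|s_h),\qquad W_\theta=\prod_h\frac{\pi_\theta(a_h|s_h)}{\mu_h(a_h)},\qquad g(\tau|\theta)=Y\,W_\theta\,S_\theta .$$
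Since $W_\theta$ is the likelihood ratio of the two trajectory laws, $\mathbb E_\mu[g(\tau|\theta)]=\nabla V(\theta)$.

**Deployments.** A *$(D,N)$-algorithm* works in $D$ rounds, called deployments. In each round it chooses a number of episodes and a behavior policy for each of them. These choices may depend on earlier rounds and on internal randomness, and the behavior policies need not belong to the parametrized family. The algorithm then receives the trajectories. It uses at most $N$ trajectories in expectation and outputs $\theta_{\rm out}\in\Theta$. Computation is unrestricted.

**Notation.** We use the Euclidean and operator norms and natural logarithms. The letters $c,C$ denote positive universal constants. For a random vector, $\|X\|_{L^4}=(\mathbb E_\theta\|X\|^4)^{1/4}$.

## 3 Related Work

Rounds of interaction have been studied in optimization since Nemirovski (1994). For general smooth non-convex functions in high dimension, $\Omega(\epsilon^{-2})$ rounds are needed to find an $\epsilon$-stationary point, even with polynomially many queries per round (Carmon et al., 2020; Zhou et al., 2025). That bound does not apply here, because a known likelihood makes a trajectory informative about other parameters. In convex optimization, Bubeck et al. (2019) and Carmon et al. (2023) reweight Gaussian queries in order to optimize over a small ball in one round. Our upper bound follows the same principle. A trade-off between rounds and the logarithm of the work also appears in parallel boosting (da Cunha et al., 2024).

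In RL, the upper bounds cited in Section 1 rely on the structure of the MDP. The lower bounds on adaptivity that we know of are in terms of the horizon or the feature dimension (Huang et al., 2022; Johnson et al., 2024), or are doubly logarithmic in the number of episodes (Zhang et al., 2022). The lower bounds for policy gradient of Paczolay et al. (2024) and Cesani et al. (2026) concern the number of trajectories.

### 3.1 Deployments of Existing Policy Gradient Methods

**Vanilla policy gradient** takes $\mathcal O(\epsilon^{-2})$ iterations with large batches (Yuan et al., 2022). Each iteration is a deployment.

**Recursive variance-reduced methods** correct the previous gradient estimate with an estimated gradient difference. SRVR-PG (Xu et al., 2020) and PAGE-PG (Gargiani et al., 2022) use importance weights whose variance is assumed bounded. HAPG (Shen et al., 2019) avoids this assumption through Hessian estimates, Zhang et al. (2021) through truncated steps, and Paczolay et al. (2024) through defensive sampling. All of them collect new trajectories at every iteration.

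**Second-order methods** take $\mathcal O(\epsilon^{-3/2})$ iterations if the Hessian is also Lipschitz (Maniyar et al., 2024).

**Trajectory reuse** underlies POIS (Metelli et al., 2018), which controls offline updates with a Rényi divergence. Montenegro et al. (2025) reuse past trajectories to lower the sample complexity, while still sampling at every iteration.

## 4 RARE-PG

Rarely Redeployed Policy Gradient (RARE-PG) takes steps of length at most $\eta$ and redeploys once every $T$ steps. With $\rho=T\eta$, a deployment at the current iterate $\bar\theta$ must therefore serve the set
$$\mathcal B=\{\theta\in\Theta:\|\theta-\bar\theta\|\le\rho\}.$$
We consider two behavior policies. The **frozen policy** is $\pi_{\bar\theta}$. The **self-reinforcing policy** starts every episode from $\phi_0=\bar\theta$ and plays
$$a_h\sim\pi_{\phi_h}(\cdot|s_h),\qquad \phi_{h+1}=\mathrm{Proj}_{\mathcal B}\Big(\phi_h+\frac{\rho}{G\sqrt H}\,\nabla\log\pi_{\phi_h}(a_h|s_h)\Big).\tag{1}$$
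This policy uses neither rewards nor other episodes. It is online gradient ascent (Zinkevich, 2003) on the log-likelihood of its own actions. As in universal coding (Shtarkov, 1987), small regret means that a single law covers a whole family.

Between deployments, RARE-PG consumes the stored trajectories and uses each of them in one step only. It sets
$$v_t=\begin{cases}\dfrac1{B_1}\displaystyle\sum_{i=1}^{B_1}g(\tau_i|\theta_t)&\text{with probability }p,\text{ and always at }t=0,\\[3mm] v_{t-1}+\dfrac1{B_2}\displaystyle\sum_{i=1}^{B_2}\big[g(\tau_i|\theta_t)-g(\tau_i|\theta_{t-1})\big]&\text{otherwise,}\end{cases}\tag{2}$$
$$\theta_{t+1}\in\arg\max\{\langle v_t,\theta\rangle:\ \theta\in\Theta,\ \|\theta-\theta_t\|\le\eta\}.\tag{3}$$
The random switch in (2) and its error recursion are due to Li et al. (2021), and were brought to policy gradient by Gargiani et al. (2022). Here all terms are off-policy. For $\Theta=\mathbb R^d$, update (3) is the normalized step of Fang et al. (2018). Pseudo-code is given in Appendix A.

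### 4.1 Theoretical Analysis

Technical lemmas are in Appendix B and proofs are in Appendix C.

**Definition 4.1 (Stationarity).** For $r>0$ let
$$\chi_r(\theta)=r^{-1}\max\{\langle\nabla V(\theta),\theta'-\theta\rangle:\ \theta'\in\Theta,\ \|\theta'-\theta\|\le r\}.$$
By convexity of $\Theta$, $\chi_r$ is non-increasing in $r$. For $\Theta=\mathbb R^d$ it equals $\|\nabla V(\theta)\|$, and we call an output *$\epsilon$-stationary* if $\mathbb E\|\nabla V(\theta_{\rm out})\|\le\epsilon$.

**Assumption 4.2 (Smooth policy).** The function $\log\pi_\theta(a|s)$ is twice continuously differentiable in $\theta$. For all $\theta,s,a$,
$$\|\nabla\log\pi_\theta(a|s)\|\le G,\qquad \|\nabla^2\log\pi_\theta(a|s)\|\le M.$$

We abbreviate
$$\sigma=G\sqrt H,\qquad\beta=G^2H+M\sqrt H,\qquad L=7R\beta .$$
No assumption on the importance weights is needed, because of the following result.

**Proposition 4.3 (Coverage).** Under Assumption 4.2, let $\Lambda\ge1$ and $\rho=\Lambda/\sigma$. Then $\mathbb E_\theta[W_\theta^2]\le\kappa^2$ for all $\theta\in\mathcal B$, where
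$$\log\kappa=\begin{cases}\min\{\tfrac32\Lambda^2,\ \Lambda\sqrt H\}&\text{for the frozen policy,}\\[1mm] \Lambda+6M^2\Lambda^4/(G^4H)&\text{for the self-reinforcing policy.}\end{cases}$$

For long horizons, self-reinforcement thus makes the exponent linear in the radius.

**Theorem 4.4.** Under Assumption 4.2, let $\Lambda\ge1$ and $0<\epsilon\le R\sigma$. With $\rho,\kappa$ as in Proposition 4.3, set
$$T=\lceil2L\rho/\epsilon\rceil,\quad\eta=\rho/T,\quad p=\epsilon/(R\sigma),\quad B_1=\lceil512\kappa/p^2\rceil,\quad B_2=\lceil32\kappa/p\rceil .$$
In $D\ge1$ deployments, RARE-PG uses at most $C\kappa\Lambda DR^2\beta/\epsilon^2$ trajectories on average, and
$$\frac1{DT}\sum_{t=0}^{DT-1}\mathbb E[\chi_\eta(\theta_t)]\le\frac{\Delta\sigma}{\Lambda D}+\frac\epsilon2 .$$

**Corollary 4.5.** Let $\Theta=\mathbb R^d$, $\epsilon\le R\sigma$ and $1\le\Lambda\le\Delta\sigma/\epsilon$. Put $N_0=\Delta R^2\beta\sigma/\epsilon^3$. RARE-PG returns an $\epsilon$-stationary solution with $\lceil2\Delta\sigma/(\Lambda\epsilon)\rceil$ deployments and at most $C\kappa N_0$ trajectories on average. In particular, the frozen policy with $\Lambda=1$ needs $\lceil 2\Delta G\sqrt H/\epsilon\rceil$ deployments and $\mathcal O(N_0)$ trajectories.

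A different choice of the output iterate gives $\mathbb E\|\nabla V(\theta_{\rm out})\|^2\le7\epsilon^2$ at the same cost (Remark C.1). Table 1 compares the guarantees.

*Table 1. Cost of an $\epsilon$-stationary solution. For earlier methods, batch sizes are chosen to minimize the number of iterations.*

| Method | Trajectories | Deployments | Extra assumption |
|---|---|---|---|
| Vanilla policy gradient | $\mathcal O(\epsilon^{-4})$ | $\mathcal O(\epsilon^{-2})$ | none |
| SRVR-PG, PAGE-PG | $\mathcal O(\epsilon^{-3})$ | $\mathcal O(\epsilon^{-2})$ | bounded weight variance |
| HAPG, defensive sampling | $\mathcal O(\epsilon^{-3})$ | $\mathcal O(\epsilon^{-2})$ | none |
| Cubic policy Newton | $\mathcal O(\epsilon^{-7/2})$ | $\mathcal O(\epsilon^{-3/2})$ | Lipschitz Hessian |
| **RARE-PG** | $\mathcal O(\epsilon^{-3})$ | $\mathcal O(\epsilon^{-1})$ | none |
| **Any algorithm** | $N$ | $\Omega(\epsilon^{-1}/\log N)$ | |

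We next consider near-optimal solutions.

**Assumption 4.6 (Gradient dominance).** There are $\lambda,r>0$ such that $V^*-V(\theta)\le\lambda\chi_r(\theta)$ for all $\theta\in\Theta$.

When $r$ is the diameter of $\Theta$, this is the variational form of gradient dominance (Agarwal et al., 2021; Bhandari & Russo, 2024).

**Corollary 4.7.** Under Assumptions 4.2 and 4.6, let $\epsilon\le\min\{\Delta,\lambda R\sigma,2L\lambda r,2L\lambda^2\}$. Run RARE-PG with the frozen policy, $\Lambda=1$ and accuracy parameter $\epsilon/\lambda$. After $D=\lceil\lambda\sigma\log(2\Delta/\epsilon)\rceil$ deployments and $\mathcal O(D\lambda^2R^2\beta/\epsilon^2)$ trajectories on average, $V^*-\mathbb E[V(\theta_{DT})]\le\epsilon$.

The number of deployments is logarithmic in $1/\epsilon$. The cited analyses of projected gradient ascent use polynomially many iterations, even with exact gradients.

### 4.2 Lower Bounds

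**Theorem 4.8.** Let $G>0$, $M\ge G^2$, $0<\Delta\le R$, $H\ge1$, $D\ge0$ and $N\ge1$. There is a policy class with $d=\mathcal O((D+1)\log 2N)$ parameters, satisfying Assumption 4.2, for which the following hold.

1. Let $\Theta=\mathbb R^d$. For every $(D,N)$-algorithm there is an MDP with $V^*-V(\theta_0)\le\Delta$ on which
$$\mathbb E\|\nabla V(\theta_{\rm out})\|\ge\frac{c\,\Delta G\sqrt H}{(D+1)\log 2N}.$$
2. Let $D+1\le c\lambda G\sqrt H/\log2N$. There is a box $\Theta$ such that every $(D,N)$-algorithm has $V^*-\mathbb E[V(\theta_{\rm out})]\ge\Delta/40$ on some MDP with $V^*-V(\theta_0)\le\Delta$ that satisfies Assumption 4.6 with constants $\lambda$ and $r=1/\sigma$.

The dynamics are fixed and may be known to the algorithm. If $H\ge C\log2N$, two actions suffice.

With two actions, some condition on $H$ is unavoidable. The uniform behavior policy has $W_\theta\le2^H$ for every $\theta$, so a single deployment with $2^H\mathrm{poly}(1/\epsilon)$ trajectories is then enough.

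The hard objective is a chain of parameter blocks. Each block has a hidden phase vector, and the rewards reveal a block only to a learner that has located the previous one. The main obstacle is that $V$ is bounded on all of $\mathbb R^d$. The confining term used in black-box lower bounds is therefore unavailable, and minima and saddle points must be hidden as well as maxima. We make each block periodic and let *every* critical point of a block activate the next block. A two-sign structure, taken from the chain of Carmon et al. (2020), prevents cancellations in the gradient.

**Corollary 4.9 (Deployment complexity).** Let $\Theta=\mathbb R^d$, $M\ge G^2$, $\Delta\le R$ and $\epsilon\le\Delta\sigma$. Let $D^*$ be the least $D$ for which some $(D,N)$-algorithm is $\epsilon$-stationary on all problems with these constants, in every dimension. If $N\ge CN_0$, then
$$\frac{c\,\Delta G\sqrt H}{\epsilon\log 2N}-1\le D^*\le\Big\lceil\frac{2\Delta G\sqrt H}{\epsilon}\Big\rceil .$$
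If $N\ge(CN_0)^2$, and either $H=1$ or $H\ge(M/G^2)^2\log^3N$, then
$$1+D^*=\Theta\Big(1+\frac{\Delta G\sqrt H}{\epsilon\log N}\Big).$$

## 5 Conclusions, Limitations & Future Works

We determined the number of deployments needed for smooth policy optimization, up to a logarithmic factor in general and up to a constant in the two regimes of Corollary 4.9. Offline importance-weighted updates reduce this number from $\epsilon^{-2}$ to $\epsilon^{-1}$ while keeping $\mathcal O(\epsilon^{-3})$ trajectories. Any further polynomial reduction costs exponentially many trajectories. Three limitations remain.

**Remaining logarithmic gaps.** Our bounds differ by at most a factor $\log N$ when $N$ is close to $N_0$ and for intermediate horizons. Under gradient dominance they differ by $\log N\cdot\log(\Delta/\epsilon)$.

**Worst-case instances.** The hard MDPs have a continuous state space and a parameter dimension that grows with $D$. It would be useful to identify structure, weaker than linearity, that permits fewer deployments.

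**Constants and practice.** We have not optimized the constants, and we have not evaluated RARE-PG numerically.

## Appendix A. Algorithmic Description

**Algorithm 1 (RARE-PG).** *Input:* $\theta_0,D,T,\eta,p,B_1,B_2$.

1. Toss the coins of (2) for all $1\le t<DT$.
2. For $i=0,\dots,D-1$:
   - Deploy the chosen behavior policy with center $\bar\theta=\theta_{iT}$.
   - Collect as many trajectories as the coins prescribe for the steps $iT\le t<(i+1)T$.
   - For each of these steps, compute $v_t$ by (2) from unused trajectories, then $\theta_{t+1}$ by (3).
3. Output an iterate drawn uniformly from $\theta_0,\dots,\theta_{DT-1}$.

## Appendix B. Technical Lemmas

### B.1 Lemmas for the Upper Bounds

Assumption 4.2 gives $\pi_{\theta'}\le e^{G\|\theta'-\theta\|}\pi_\theta$, which justifies differentiating twice under the integral sign. In particular, for $a\sim\pi_\theta(\cdot|s)$,
$$\mathbb E[\nabla\log\pi_\theta]=0,\qquad\mathbb E[\nabla^2\log\pi_\theta]=-\mathbb E[\nabla\log\pi_\theta\,\nabla\log\pi_\theta^\top].\tag{4}$$
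Let $J_\theta=S_\theta S_\theta^\top+\nabla S_\theta$. Then $\nabla W_\theta=W_\theta S_\theta$ and $\nabla^2W_\theta=W_\theta J_\theta$.

**Lemma B.1.** For every $\theta$ and every unit vector $u$, $\|S_\theta\|_{L^4}\le2\sigma$ and $\|J_\theta u\|_{L^4}\le7\beta$. Moreover, $\|\nabla^2V(\theta)\|\le L$.

*Proof.* Let $X$ be a sum of $H$ martingale differences in a Hilbert space, each of norm at most $\ell$. Theorem 3.5 of Pinelis (1994) states that $\mathbb P(\|X\|\ge x)\le2e^{-x^2/(2H\ell^2)}$. Integrating gives
$$\mathbb E\|X\|^4\le16(H\ell^2)^2,\qquad\mathbb E\|X\|^8\le768(H\ell^2)^4.$$
By (4), this applies to $S_\theta$ with $\ell=G$. Hence $\|S_\theta\|_{L^4}\le2\sigma$ and $\|S_\theta S_\theta^\top u\|_{L^4}\le6\sigma^2$.

Each term of $(\nabla S_\theta)u=\sum_h\nabla^2\log\pi_\theta(a_h|s_h)u$ has a conditional mean of norm at most $G^2$, again by (4). After centering, each term has norm at most $2M$. Therefore $\|(\nabla S_\theta)u\|_{L^4}\le\sigma^2+4M\sqrt H$, and $\|J_\theta u\|_{L^4}\le7\beta$ follows. The last claim holds because $\nabla^2V(\theta)u=\mathbb E_\theta[YJ_\theta u]$. ∎

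**Lemma B.2.** Let $P,Q$ be probability measures. Let $y$ be a function with $|y|\le\ell$ and $\mathbb E_Q[y]=-\mathrm{KL}(Q\|P)$. Then $\mathbb E_P[e^{2y}]\le e^{3\ell^2}$.

*Proof.* Let $\delta$ be the total variation distance between $P$ and $Q$. By Pinsker's inequality,
$$\mathbb E_P[y]\le\mathbb E_Q[y]+2\ell\delta\le-2\delta^2+2\ell\delta\le\ell^2/2.$$
Hoeffding's lemma gives $\mathbb E_P[e^{2y}]\le\exp(2\mathbb E_P[y]+2\ell^2)\le e^{3\ell^2}$. ∎

The case $y=\log(dP/dQ)$ is known from differential privacy (Bun & Steinke, 2016).

**Lemma B.3.** Suppose that $\mathbb E_\theta[W_\theta^2]\le\kappa^2$ on $\mathcal B$. Then, for $\theta,\theta'\in\mathcal B$,
$$\mathbb E_\mu\|g(\tau|\theta)\|^2\le4\kappa R^2\sigma^2,\qquad\mathbb E_\mu\|g(\tau|\theta)-g(\tau|\theta')\|^2\le\kappa L^2\|\theta-\theta'\|^2 .$$

*Proof.* For any vector $X(\tau)$, a change of measure and the Cauchy–Schwarz inequality give
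$$\mathbb E_\mu[W_\theta^2\|X\|^2]=\mathbb E_\theta[W_\theta\|X\|^2]\le\kappa\|X\|_{L^4}^2.$$
Taking $X=S_\theta$ proves the first bound. For the second, let $\theta_x=\theta'+x(\theta-\theta')\in\mathcal B$ and write
$$g(\tau|\theta)-g(\tau|\theta')=\int_0^1Y\,W_{\theta_x}J_{\theta_x}(\theta-\theta')\,dx .$$
Apply Jensen's inequality, then the first display at $\theta_x$, then Lemma B.1. ∎

**Lemma B.4.** In the setting of Theorem 4.4, the error $e_t=v_t-\nabla V(\theta_t)$ satisfies $\mathbb E\|e_t\|^2\le\epsilon^2/64$ for all $t$.

*Proof.* Condition on the coins and trajectories used before step $t$. This fixes $\theta_t$, $\theta_{t-1}$, $e_{t-1}$ and the current behavior policy $\mu$. The coin of step $t$ is independent of these, and the trajectories of step $t$ are i.i.d. from $\mu$. Both $\theta_t$ and $\theta_{t-1}$ lie within $T\eta=\rho$ of the current center, so Proposition 4.3 and Lemma B.3 apply.

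In the first case of (2), the mean squared error is at most $4\kappa R^2\sigma^2/B_1\le\epsilon^2/128$. In the second case, $e_t-e_{t-1}$ is conditionally centered. Since $L\eta\le\epsilon/2$, its second moment is at most $\kappa L^2\eta^2/B_2\le p\epsilon^2/128$. Hence
$$\mathbb E\|e_t\|^2\le(1-p)\,\mathbb E\|e_{t-1}\|^2+p\epsilon^2/64 .$$
The claim follows by induction from $\mathbb E\|e_0\|^2\le\epsilon^2/128$. ∎

### B.2 Lemmas for the Lower Bounds

Set
$$m=\lceil2048\log(64N)\rceil,\qquad K=2(D+1).$$
The parameter has coordinates $\theta_{l,j}$ with $0\le l\le K$ and $1\le j\le m$, and the initial parameter is $0$. We call $(\theta_{l,j})_j$ block $l$. Block $0$ is a dummy. The first lemma builds dynamics in which each episode measures two consecutive blocks.

**Lemma B.5.** There are dynamics, a policy class satisfying Assumption 4.2, and a number $\omega\in[\sigma/(240\sqrt m),\ \sigma/\sqrt m]$ with the following properties.

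- The initial state contains an index $k$ that is uniform on $\{1,\dots,K\}$.
- The last state and action determine angles $z_{l,j}$ for $l\in\{k-1,k\}$ and $j\le m$.
- Under $\pi_\theta$ and given $k$, $z_{l,j}=\omega\theta_{l,j}+\xi_{l,j}$ modulo $2\pi$. The $\xi_{l,j}$ are i.i.d. and symmetric, their law does not depend on $\theta$ or $k$, and $\mathbb E[\xi^2]\le1/16$.

If $H\ge7200m$, two actions suffice.

*Proof.* In both constructions the state stores $k$ and the history of the episode.

*Arbitrary $H$.* The action lies in $\mathbb R^{2m}$. Its coordinates are $G\theta_{l,j}/\sqrt{2m}$ plus independent standard logistic noise. The first two derivatives of the logistic log-density are bounded by $1$ in absolute value. The score therefore has norm at most $G$, and the Hessian has norm at most $G^2$.

Let $z_{l,j}$ be $\sqrt H/8$ times the average of the corresponding action coordinate over the episode. Then $\omega=\sigma/(8\sqrt{2m})$ and $\mathbb E[\xi^2]=\pi^2/192\le1/16$.

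*Two actions.* Devote $n=\lfloor H/(2m)\rfloor\ge3600$ steps to each of the $2m$ coordinates. In any remaining steps the policy is uniform. In a step devoted to $(l,j)$, the state contains a fresh uniform angle $\varphi$, and
$$\pi_\theta(a|s)=\tfrac12+\tfrac a4\cos(G\theta_{l,j}-\varphi),\qquad a\in\{-1,1\}.$$
The first two derivatives of $\log(2+\cos x)$ are $-\sin x/(2+\cos x)$ and $-(1+2\cos x)/(2+\cos x)^2$. Both lie in $[-1,1]$, so Assumption 4.2 holds.

The argument of the complex number $U=ae^{\mathrm i\varphi}$ has density $\frac1{2\pi}\big(1+\frac12\cos(x-G\theta_{l,j})\big)$. Thus $U=e^{\mathrm iG\theta_{l,j}}U'$, where the law of $U'$ does not depend on $\theta$, is invariant under conjugation, and has mean $1/4$. Let $\bar U$ and $\bar U'$ be the averages over the $n$ steps. Put
$$\nu=\lfloor\sqrt n/60\rfloor\ge1,\qquad z_{l,j}=\nu\arg\bar U,\qquad \xi_{l,j}=\nu\arg\bar U',\qquad\omega=\nu G.$$
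Because $\nu$ is an integer, $z_{l,j}=\omega\theta_{l,j}+\xi_{l,j}$ modulo $2\pi$.

Every complex $u\neq0$ satisfies $|\arg u|\le4\pi|u-\frac14|$. Indeed, $|u-\frac14|\ge\frac14\sin|\arg u|$ if $|\arg u|\le\pi/2$, and $|u-\frac14|\ge\frac14$ otherwise. Since $\mathbb E|\bar U'-\frac14|^2\le1/n$, we get $\mathbb E[\xi^2]\le16\pi^2\nu^2/n\le1/16$. The range of $\omega$ follows from $\sqrt n/120\le\nu\le\sqrt n$ and $H/(4m)\le n\le H/m$. ∎

**The rewards.** The unknowns are independent phases $w_{l,j}$ for $1\le l\le K$ and $j\le m$. We write $w_l=(w_{l,j})_j$. We use two variants, one for each part of Theorem 4.8.

| | $\Theta$ | Law of $w_{l,j}$ | $\alpha$ | $t_0$ |
|---|---|---|---|---|
| Periodic | $\mathbb R^d$ | uniform on $[0,2\pi)$ | uniform on $\{0,1\}$ | $29/64$ |
| Box | $[-\frac{\pi}{3\omega},\frac{\pi}{3\omega}]^d$ | uniform on $\{\pm\pi/2\}$ | $0$ | $33/64$ |

Define
$$f(x)=\frac{(1+\cos x)(3+\cos x)}8=\frac{7+8\cos x+\cos2x}{16}\in[0,1].$$
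At the last step, the environment privately draws $\alpha$ and independent bits $b_{l,j}\sim\mathrm{Bernoulli}\big(f(z_{l,j}-w_{l,j}+\alpha\pi)\big)$. Let $\bar b_l$ be their average over $j$. The only reward of the episode is
$$Y=(-1)^\alpha\,\Delta\,(\bar b_{k-1}-t_0)_+\;\bar b_k,\tag{5}$$
where the factor $(\bar b_{k-1}-t_0)_+$ is replaced by $1$ when $k=1$. In both variants, every fixed $z$ and $\alpha$ satisfy
$$\mathbb E_w[f(z-w+\alpha\pi)]\le t_0-1/64.\tag{6}$$

**The objective.** Let $c_1=\mathbb E\cos\xi\ge31/32$ and $c_2=\mathbb E\cos2\xi\ge7/8$. By symmetry of $\xi$,
$$q(x):=\mathbb Ef(x+\xi)=\frac{7+8c_1\cos x+c_2\cos2x}{16},\qquad q'(x)=-\zeta(x)\sin x,\tag{7}$$
where $\zeta(x)=(2c_1+c_2\cos x)/4\in[1/5,3/4]$.

Put $x_{l,j}=\omega\theta_{l,j}-w_{l,j}$. Under $\pi_\theta$, given $k$ and $\alpha$, the bits are independent with means $q(x_{l,j}+\alpha\pi)$. For such bits define
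$$\Phi_l^\alpha=\mathbb E[\bar b_l],\qquad\Psi_l^\alpha=\mathbb E[(\bar b_l-t_0)_+],\qquad\Psi_0^\alpha=1 .$$
These quantities lie in $[0,1]$. For $l\ge1$, both are multilinear in the means of the bits, with partial derivatives in $[0,1/m]$, and $\Psi_l^\alpha\ge\Phi_l^\alpha-t_0$. By (5),
$$V_{\rm periodic}=\frac\Delta{2K}\sum_{k=1}^K\big(\Psi^0_{k-1}\Phi^0_k-\Psi^1_{k-1}\Phi^1_k\big),\qquad V_{\rm box}=\frac\Delta K\sum_{k=1}^K\Psi^0_{k-1}\Phi^0_k.\tag{8}$$
In both variants $|Y|\le R$, and $V$ takes values in an interval of length $\Delta$.

**Lemma B.6.** In the periodic variant let $u_k=\frac1m\sum_j\sin^2x_{k,j}$. If $u_K>1/4$, then
$$\|\nabla V(\theta)\|\ge\frac{\Delta\omega}{1000K\sqrt m}.$$

*Proof.* By (7), the derivatives of $\Phi_k^0$ and $\Psi_k^0$ in $x_{k,j}$ are non-negative multiples of $-\sin x_{k,j}$. Those of $\Phi_k^1$ and $\Psi_k^1$ are non-negative multiples of $\sin x_{k,j}$. All contributions to $\partial V/\partial\theta_{k,j}$ in (8) therefore have the same sign. Keeping only those of $\Phi_k^0$ and $\Phi_k^1$,
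$$\Big|\frac{\partial V}{\partial\theta_{k,j}}\Big|\ge\frac{\Delta\omega}{2K}\,(\Psi^0_{k-1}+\Psi^1_{k-1})\,\frac{|\sin x_{k,j}|}{5m}.$$
Summing the squares over $j$ gives, for every $k\ge1$,
$$\|\nabla V(\theta)\|\ge\frac{\Delta\omega}{10K\sqrt m}\,(\Psi^0_{k-1}+\Psi^1_{k-1})\sqrt{u_k}.$$
Let $k\ge1$ be the first index with $u_k>1/4$. If $k=1$, the middle factor equals $2$. Otherwise $u_{k-1}\le1/4$, and (7) gives
$$\Psi^0_{k-1}+\Psi^1_{k-1}\ge\Phi^0_{k-1}+\Phi^1_{k-1}-2t_0=\frac{7+c_2(1-2u_{k-1})}8-\frac{29}{32}\ge\frac3{128}.$$
The claim follows from $\sqrt{u_k}>1/2$ and $3/2560>1/1000$. ∎

The last lemma is a censoring argument of the kind used for parallel lower bounds since Nemirovski (1994).

**Lemma B.7.** In either variant, the output of a $(D,N)$-algorithm can be coupled with a point $\tilde\theta\in\Theta$ that is independent of $(w_l)_{l>D}$ and satisfies $\mathbb P(\theta_{\rm out}\ne\tilde\theta)\le1/4$.

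*Proof.* Modify the algorithm so that it stops and outputs $0$ before any round that would bring its total above $8N$ episodes. By Markov's inequality, this changes the output with probability at most $1/8$.

Number the rounds $1,\dots,D$. Call an episode of round $i$ *early* if its index satisfies $k>i$. Consider a censored run of the modified algorithm, with the same phases and the same randomness, in which every early episode reports the return $0$. Let $\tilde\theta$ be its output.

An episode with index $k$ involves only $w_{k-1}$ and $w_k$, and it does so only through its final reward. By induction, the censored data of rounds $1,\dots,i$ depend on the phases only through $w_1,\dots,w_i$. Hence $\tilde\theta$ is independent of $(w_l)_{l>D}$. For the same reason, the number, indices and angles of the episodes of round $i$ depend on the phases only through $w_1,\dots,w_{i-1}$.

Fix $n\le8N$. Condition on the event that the $n$-th episode of the censored run belongs to round $i$ and has index $k>i$. Condition also on its angles and its $\alpha$. Since $k-1\ge i$, the phases $w_{k-1}$ still have their prior law. By (6), the bits $b_{k-1,j}$ are then independent with means at most $t_0-1/64$. Hoeffding's inequality gives
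$$\mathbb P(\bar b_{k-1}>t_0)\le e^{-m/2048}\le\frac1{64N}.$$
By a union bound over $n$, with probability at least $7/8$ the true return (5) of every early episode is $0$. On that event the censored and uncensored runs coincide. ∎

## Appendix C. Proof of the Main Theoretical Results

**Proof of Proposition 4.3.** Fix $\theta\in\mathcal B$.

*Frozen policy.* Let $y_h(a)=\log(\pi_\theta(a|s_h)/\pi_{\bar\theta}(a|s_h))$, so that $|y_h|\le G\rho$. This gives $W_\theta\le e^{GH\rho}=e^{\Lambda\sqrt H}$. Conditionally on the history up to $s_h$, Lemma B.2 applies with $P=\pi_\theta(\cdot|s_h)$ and $Q=\pi_{\bar\theta}(\cdot|s_h)$. Iterating over $h$ yields $\mathbb E_\theta[W_\theta^2]\le e^{3HG^2\rho^2}=e^{3\Lambda^2}$.

*Self-reinforcing policy.* Let $g_h=\nabla\log\pi_{\phi_h}(a_h|s_h)$ and $\gamma=\rho/\sigma$. Projections are non-expansive, so (1) gives
$$\|\phi_{h+1}-\theta\|^2\le\|\phi_h-\theta\|^2-2\gamma\langle g_h,\theta-\phi_h\rangle+\gamma^2G^2.$$
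Summing over $h$ shows that, on every trajectory,
$$\sum_h\langle g_h,\theta-\phi_h\rangle\le\frac{\rho^2}{2\gamma}+\frac{\gamma\sigma^2}2=\Lambda .$$
Define the Taylor remainder
$$y_h(a)=\log\frac{\pi_\theta(a|s_h)}{\pi_{\phi_h}(a|s_h)}-\langle\nabla\log\pi_{\phi_h}(a|s_h),\theta-\phi_h\rangle .$$
Then $\log W_\theta\le\Lambda+\sum_hy_h(a_h)$ and $|y_h|\le\frac M2(2\rho)^2=2M\rho^2$.

By (4), the linear term has mean zero under $Q=\pi_{\phi_h}(\cdot|s_h)$. Hence $\mathbb E_Q[y_h]=-\mathrm{KL}(Q\|P)$ for $P=\pi_\theta(\cdot|s_h)$. The point $\phi_h$ is a function of the past, so Lemma B.2 applies conditionally at each step. We obtain
$$\mathbb E_\theta[W_\theta^2]\le\exp\big(2\Lambda+12HM^2\rho^4\big)=\exp\Big(2\Lambda+\frac{12M^2\Lambda^4}{G^4H}\Big).\qquad∎$$

**Proof of Theorem 4.4.** Let $\theta'$ attain the maximum in $\chi_\eta(\theta_t)$. By (3),
$$\langle\nabla V(\theta_t),\theta_{t+1}-\theta_t\rangle\ge\langle v_t,\theta'-\theta_t\rangle-\eta\|e_t\|\ge\eta\chi_\eta(\theta_t)-2\eta\|e_t\|.$$
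By Lemma B.1, the second-order term of $V$ along the step is at most $L\eta^2/2\le\eta\epsilon/4$ in absolute value. By Lemma B.4, $\mathbb E\|e_t\|\le\epsilon/8$. Therefore
$$\mathbb E[V(\theta_{t+1})]-\mathbb E[V(\theta_t)]\ge\eta\big(\mathbb E[\chi_\eta(\theta_t)]-\epsilon/2\big).\tag{9}$$
Summing over $t<DT$ and dividing by $DT\eta=D\Lambda/\sigma$ proves the stated inequality.

The expected number of trajectories is at most $B_1+DT(pB_1+B_2)$. Since $L\rho\ge7R\sigma\ge\epsilon$, we have $1/p\le T\le3L\rho/\epsilon$. The expected number is thus $\mathcal O(\kappa DT/p)$, and $T/p\le21\Lambda R^2\beta/\epsilon^2$. ∎

**Proof of Corollary 4.5.** Apply Theorem 4.4 with $D=\lceil2\Delta\sigma/(\Lambda\epsilon)\rceil$, which is at most $3\Delta\sigma/(\Lambda\epsilon)$. For the frozen policy with $\Lambda=1$, $\kappa\le e^{3/2}$. ∎

**Remark C.1 (Second moment).** For $\Theta=\mathbb R^d$, every step satisfies
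$$V(\theta_{t+1})-V(\theta_t)\ge\eta\big(\|v_t\|-\|e_t\|-\epsilon/4\big).$$
Let $\bar v$ be the average of $\|v_t\|$ over $t<DT$, and let $\bar e^{\,2}$ be the average of $\|e_t\|^2$. With $D$ as in Corollary 4.5, summing gives $\bar v\le3\epsilon/4+\bar e$. At least half of the iterates have $\|v_t\|\le2\bar v$. If the output is drawn uniformly from these, then Lemma B.4 gives
$$\mathbb E\|\nabla V(\theta_{\rm out})\|^2\le8\,\mathbb E[\bar v^2]+4\,\mathbb E[\bar e^{\,2}]\le8(7\epsilon/8)^2+\epsilon^2/16\le7\epsilon^2.$$

**Proof of Corollary 4.7.** Here $\eta\le\epsilon/(2L\lambda)\le\min\{r,\lambda\}$. Thus $\chi_\eta\ge\chi_r\ge(V^*-V)/\lambda$. Let $A_t=V^*-\mathbb E[V(\theta_t)]-\epsilon/2$. Inequality (9), with $\epsilon/\lambda$ in place of $\epsilon$, gives $A_{t+1}\le(1-\eta/\lambda)A_t$. Hence $A_{DT}\le\Delta e^{-D/(\lambda\sigma)}\le\epsilon/2$. The number of trajectories follows from Theorem 4.4. ∎

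**Proof of Theorem 4.8.** We use the policy class and dynamics of Lemma B.5 with the rewards (5). It suffices to prove each bound on average over the phases. Let $\tilde\theta$ be as in Lemma B.7.

*Part 1.* Take the periodic variant. Given $\tilde\theta$, the variables $\sin^2x_{K,j}$ at $\tilde\theta$ are independent, lie in $[0,1]$ and have mean $1/2$. By Hoeffding's inequality, $\mathbb P(u_K\le1/4)\le e^{-m/8}\le1/4$. So with probability at least $1/2$, $\theta_{\rm out}=\tilde\theta$ and Lemma B.6 applies. Hence
$$\mathbb E\|\nabla V(\theta_{\rm out})\|\ge\frac{\Delta\omega}{2000K\sqrt m}\ge\frac{c\,\Delta\sigma}{(D+1)\log2N}.$$

*Part 2, gradient dominance.* Take the box variant and drop the superscript $\alpha=0$. On $\Theta$, the quantity $|x_{k,j}|$ is affine in $\theta_{k,j}$ and ranges over $[\pi/6,5\pi/6]$. By (7), $q$ decreases in $|x|$ on this range, with a slope of magnitude between $1/10$ and $1$. So $V$ is maximal when all $|x_{k,j}|=\pi/6$. At that point
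$$\Phi^*=q(\pi/6)\ge0.88,\qquad\Psi^*\ge\Phi^*-t_0\ge0.36.$$

Let $\delta_k=\frac1m\sum_j(|x_{k,j}|-\pi/6)$ for $k\ge1$, and let $\delta=\min\{1/8,\max_k\delta_k\}$. The bounds on the partial derivatives give
$$0\le\Psi^*-\Psi_k\le\Phi^*-\Phi_k\le\delta_k.$$
By (8), $V^*-V(\theta)\le\min\{\Delta,2\Delta\max_k\delta_k\}\le8\Delta\delta$.

Let $k$ be the first index with $\delta_k\ge\delta$. Either $k=1$ and $\Psi_{k-1}=1$, or $\Psi_{k-1}\ge0.88-1/8-t_0\ge1/5$. Let $\theta'$ be obtained from $\theta$ by moving block $k$ to its optimal corner. Then $\|\theta'-\theta\|\le r_0:=3\sqrt m/\omega$. All contributions to the directional derivative are non-negative. Keeping only that of $\Phi_k$,
$$r_0\chi_{r_0}(\theta)\ge\langle\nabla V(\theta),\theta'-\theta\rangle\ge\frac\Delta K\cdot\frac15\cdot\frac{\delta}{10}.$$
Since $r_0\ge1/\sigma$, it follows that
$$V^*-V(\theta)\le400Kr_0\,\chi_{r_0}(\theta)\le400Kr_0\,\chi_{1/\sigma}(\theta).$$
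Finally, $400Kr_0\le C(D+1)\log(2N)/\sigma\le\lambda$ when $c$ is small enough. So Assumption 4.6 holds for every choice of the phases.

*Part 2, suboptimality.* Given $\tilde\theta$, the values $q(x_{k,j})$ with $k>D$ are independent and lie in $[0,1]$. By (7), their means are at most $1/2$. Their average exceeds $0.6$ with probability at most $e^{-m/50}\le1/4$.

So with probability at least $1/2$, $\theta_{\rm out}=\tilde\theta$ and this average is at most $0.6$. Every term of (8) is at most its value at the optimum, and at least half of the indices exceed $D$. On this event,
$$V^*-V(\theta_{\rm out})\ge\frac\Delta K\sum_{k>D}\Psi^*(\Phi^*-\Phi_k)\ge\frac\Delta2\cdot0.36\cdot0.28\ge\frac\Delta{20}.$$
Taking expectations gives the bound $\Delta/40$. ∎

**Proof of Corollary 4.9.** The lower bounds follow from Part 1 of Theorem 4.8. The first upper bound is Corollary 4.5 with $\Lambda=1$.

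For the second upper bound, note that $N_0\ge1$, so $\log N\ge14$ when $C$ is large enough. Take $\Lambda=\min\{\frac1{14}\log N,\ \Delta\sigma/\epsilon\}\ge1$. Use the frozen policy if $H=1$ and the self-reinforcing policy otherwise. In both cases Proposition 4.3 gives $\kappa\le e^{7\Lambda}\le\sqrt N$. By Corollary 4.5, RARE-PG then uses at most $CN_0\sqrt N\le N$ trajectories on average and $\mathcal O(1+\Delta\sigma/(\epsilon\log N))$ deployments. ∎
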